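\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Frozen-noise inference: large time-stepping without the curse of dimensionality\\ for locally Lipschitz ergodic systems}
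\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Lu and Ye proposed that large time-step schemes for ergodic SDEs can be inferred from data without the curse of dimensionality, provided that the basis functions come from a numerical solver. We turn this proposal into a theorem, using a new basis. Fix one Brownian path, run the solver with this same path for a short time $\tau$ from each state, and group the states that end close together. If $N$ groups carry most of the invariant measure, regression on the groups gives an ergodic scheme that is accurate for every time-step $\delta\gg(1+\tau)\log(2N)$. For a fixed accuracy and number of steps, $O(N)$ data pairs suffice for the invariant measure, temporal correlations and forecasts, and $O(N^2)$ suffice for the whole transition law in total variation. The constants are universal. They involve neither the dimension nor the mixing time, and reversibility is not needed.

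We bound $N$ for systems with finitely many determining modes. It is polynomial in the number of particles for mean-field coupled double wells, and independent of the resolution for semilinear stochastic heat equations. We also prove that both sources of information are needed. In dimension $d$, data alone can require $\exp(cd^{1/9})$ pairs when $N=2$, and the equation alone can require $\exp(cd)$ drift evaluations when $N=4$.
\end{abstract}
\tableofcontents

\section{Introduction}

Many ergodic SDEs must be followed over times far longer than the step of any convergent solver. In a metastable particle system, for example, the time between transitions can be exponential in the number of particles. One would like to pay for long simulations once, and to infer from them a scheme that crosses a long time interval in one cheap step from a new initial state.

Li, Lu and Ye \cite{LLY} introduced the ISALT framework for this purpose. They regress the flow map over a large step on basis functions taken from a numerical scheme, with the aim of avoiding the curse of dimensionality (COD) that affects a generic basis. They prove that the regression coefficients converge. In dimensions one to three, they observe that the inferred schemes reproduce the invariant density and the temporal correlations, and do so best at an intermediate time-step. Two questions remain. Can an informed basis provably deliver these statistics in high dimension? And how large should the time-step be?

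We answer the first question and, for the scheme that we construct, give an a priori estimate for the second. More specifically, consider
\begin{equation}\label{eq:sde}
dX_t=f(X_t)\,dt+\sigma\,dB_t,\qquad X_t\in\R^d,
\end{equation}
with $f$ locally Lipschitz, transition kernels $P_t$ and invariant probability measure $\mu$. The data are $M$ independent stationary pairs $(X_0,X_\delta)$. The difficulty is that $\mu$ spreads over all $d$ directions, so a new state is typically far from every data point. The key observation is that this spread often disappears when the noise is held fixed. We therefore compare two states by running both for a time $\tau$ with one \emph{frozen} Brownian path. Suppose that this sends all but a fraction $\eta$ of $\mu$ into $N$ small sets (Assumption~\ref{ass:sync}), and put $s=\tau+1$. Our results are the following.

\begin{itemize}
\item \textbf{A dimension-free guarantee} (Theorem~\ref{thm:main}). The inferred scheme is always ergodic. After $n$ steps, its error in forecasts and temporal correlations of bounded observables is at most
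\[
C\Big(\sqrt{s\log(2N)/\delta}+\sqrt{n\eta}+n\sqrt{N/M}\Big),
\]
with $C$ universal. After a short run with fresh noise, it reproduces $\mu$ and the transition law in total variation. The first term \emph{decreases} with the time-step and does not accumulate with $n$.
\item \textbf{A checkable condition} (Proposition~\ref{prop:modes}). If the drift contracts up to $D$ determining modes, then $N$ is exponential in $D$ rather than in $d$. The algorithm does not need to know the modes.
\item \textbf{Neither data nor the equation suffices alone} (Theorems~\ref{thm:data} and~\ref{thm:equation}). There are systems with $N=2$ where our scheme forecasts from $O(1)$ pairs, while every purely data-driven method needs $\exp(cd^{1/9})$. There are also systems where sampling $\mu$ requires of order $N$ pairs even if $e^{d/20}$ drift evaluations are allowed.
\end{itemize}
The errors are errors in law, averaged over the training randomness and over an initial state drawn from $\mu$. As in \cite{LLY}, the stationary data are produced offline, and producing them may be expensive.

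Learned stochastic flow maps are now widely used; see \cite{JP,SSFM} and the references there, and \cite{ZHL} for perturbation bounds on the invariant statistics of learned diffusions. The COD has been addressed through low-dimensional structure. ATLAS \cite{CM} assumes that the system stays near a manifold. Transition manifold theory \cite{BMKS} assumes a reaction coordinate, which must then be found by optimizing over an ansatz space. The closest dimension-free result we know is due to Koehler, Lee and Vuong \cite{KLV}. For a reversible process with a spectral gap after $k$ eigenvalues, they sample $\mu$ by a short run started from $\widetilde O(k/\varepsilon^2)$ data points. Theorem~\ref{thm:main}(a) is an analogue under our hypothesis. Their result does not concern the transition law from a given state, for which one must decide which data points share that state's future. Frozen noise makes this decision.

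Once the groups are fixed, our scheme is a Markov state model, or a form of Lorenz's method of analogues \cite{Lor}. The error of such models has been bounded through the projection error of dominant eigenfunctions \cite{SNS}. Related bounds on coarse-grained chains use conditional log-Sobolev inequalities \cite{HS} or reversibility \cite{FL}. None of these is available here, so we prove a bound that uses only the overlap of transition laws (Theorem~\ref{thm:pop}). The collapse of $\mu$ under a common noise is classical \cite{LJ,LY,FGS}, and it was exploited in \cite{UAV} to parallelize molecular dynamics in time. To our knowledge, it has not been used to build a basis for inference.

Section~\ref{sec:scheme} constructs the scheme and Section~\ref{sec:conv} proves its error bounds. Section~\ref{sec:ex} contains the examples and the lower bounds, and Section~\ref{sec:end} concludes. Table~\ref{tab} lists the notation.

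\begin{table}[H]
\centering\caption{Notations}\label{tab}
\begin{tabular}{ll}
\toprule
Notation & Description\\ \midrule
$\delta$; $\tau$; $s=\tau+1$ & large time-step; length of the frozen run; length of one block\\
$\Phi_\omega$, $\Psi_\omega$ & time-$\tau$ flow map for the noise path $\omega$, and its computed version\\
$r$, $N$, $\eta$ & resolution, number of sets, and exceptional mass\\
$(U_m,Y_m)_{m=1}^M$, $\hmu$ & data pairs, and the empirical measure of the $Y_m$\\
$\ell$; $\hQ$; $Q$ & label of a state; inferred scheme; its infinite-data version\\
$\TV$, $H^2$, $\Delta$ & $\frac12\int|p-q|$,\quad $1-\int\sqrt{pq}$,\quad $\int\frac{(p-q)^2}{p+q}$\quad for densities $p,q$\\
\bottomrule
\end{tabular}
\end{table}

\section{Inference of a scheme from data and frozen noise}\label{sec:scheme}

Throughout, \eqref{eq:sde} is non-explosive and $\mu$ is an invariant probability measure. Kernels act on functions to the right and on measures to the left.

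\subsection{A frozen-noise view of the flow map}

Let $\omega$ be a Brownian path on $[0,\tau]$, and let $\Phi_\omega(x)$ be the solution at time $\tau$ started from $x$ and driven by $\omega$. Let $\Psi_\omega$ be the map that we actually compute. It may be $\Phi_\omega$ itself or the output of a numerical solver. Maps and sets depending on $\omega$ are taken to be jointly measurable.

\begin{assumption}[Synchronization]\label{ass:sync}
There are $r>0$, $N\ge1$, $\eta\in(0,1]$ and sets $G_\omega\subset\R^d$ with $\E\,\mu(G_\omega^c)\le\eta$ such that
\begin{enumerate}
\item[(a)] $\Psi_\omega(G_\omega)$ is covered by at most $N$ sets of diameter at most $r$;
\item[(b)] if $x,x'\in G_\omega$ and $|\Psi_\omega(x)-\Psi_\omega(x')|\le 2r$, then $\TV\big(P_1(\Phi_\omega(x),\cdot),P_1(\Phi_\omega(x'),\cdot)\big)\le\frac12$.
\end{enumerate}
\end{assumption}

Part (b) fixes $r$ as a distance that one time unit of noise blurs. It does not shrink with the target accuracy. For non-degenerate noise and one-sided Lipschitz drift, it does not depend on $d$ either (Lemma~\ref{lem:overlap}). Whenever $x\mapsto P_1(x,\cdot)$ is continuous in total variation, the assumption holds with $\tau=0$ and a compact set $G_\omega$, but then $N$ is typically exponential in $d$. The purpose of $\tau>0$ is to reduce $N$.

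\subsection{Inference of the scheme}

\paragraph{Data.} We use $M$ pairs $(U_m,Y_m)$ with law $\mu(dx)P_\delta(x,dy)$, and $M'=\lceil N/\eta\rceil$ further samples $Z_1,\dots,Z_{M'}$ from $\mu$. The pairs, the samples and $\omega$ are independent. The noise that generated the data is not needed.

\paragraph{Derivation of the basis.} Go through $Z_1,\dots,Z_{M'}$ in order. Keep $\Psi_\omega(Z_i)$ as a landmark if it is farther than $r$ from all landmarks kept so far. Call the landmarks $z_1,\dots,z_K$, and define
\begin{equation}\label{eq:label}
\ell(x)=\min\{b:\ |\Psi_\omega(x)-z_b|\le r\},
\end{equation}
with $\ell(x)=0$ if there is no such $b$. The informed basis consists of the indicators of the cells $\{\ell=b\}$, $0\le b\le K$.

\paragraph{Parameter estimation.} Least squares on this basis predicts $g(X_\delta)$ by averaging $g(Y_m)$ over the pairs with $\ell(U_m)=\ell(X_0)$. We shrink these weights slightly to make the scheme stationary. Put
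\[
M_b^-=\#\{m:\ell(U_m)=b\},\quad M_b^+=\#\{m:\ell(Y_m)=b\},\quad M_b=\max(M_b^-,M_b^+),\quad \rho_b=1-\frac{M_b^-}{1+M_b}.
\]
Let $(w_m)$ be the probability vector proportional to $1-M^+_{\ell(U_m)}/(1+M_{\ell(U_m)})$. The inferred scheme is the Markov kernel
\begin{equation}\label{eq:scheme}
\hQ g(x)=\frac1{1+M_b}\sum_{m:\,\ell(U_m)=b}g(Y_m)+\rho_b\sum_{m=1}^M w_m\,g(Y_m),\qquad b=\ell(x).
\end{equation}

\paragraph{Post-processing.} The scheme moves among data points. To output a new state, we run \eqref{eq:sde} from the current point for time $Js$ with fresh noise, where $J$ is an integer. The output after $n$ steps represents time $nδ+Js$.

\subsection{Algorithm}

\begin{algorithm}[H]
\caption{Frozen-noise inference}
\begin{algorithmic}[1]
\Require A solver for \eqref{eq:sde}; the data; parameters $\tau$, $r$, $J$.
\State Draw one Brownian path $\omega$ on $[0,\tau]$ and store it.
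\State Apply $\Psi_\omega$ to all $Z_i$, $U_m$, $Y_m$. Compute the landmarks, the labels \eqref{eq:label} and the weights in \eqref{eq:scheme}.
\State Given an initial state $x$, compute $\ell(x)$ by one run with $\omega$. Then iterate $\hQ$, using the stored labels.
\State When a state is to be output, run the solver from the current point for time $Js$ with fresh noise.
\end{algorithmic}
\end{algorithm}

Online, the solver is used for time $\tau$ at the start and for time $Js$ per output, however large $\delta$ is.

\section{Convergence of the inferred scheme}\label{sec:conv}

We first bound the error with infinitely many data pairs, and then add the sampling error. We use the following standard facts. The divergences $\TV$, $H^2$ and $\Delta$ are jointly convex and decrease under Markov kernels, $H$ is a metric, and
\begin{equation}\label{eq:div}
2\TV^2\le\Delta\le4H^2,\qquad 2H^2\le\KL .
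\end{equation}
We write $\Ent$ for Shannon entropy. In this section $(X_t)$ is a stationary solution, independent of everything else, and $C$ is a universal constant.

\subsection{Approximation error with infinite data}

The argument applies to any random partition with the following property.

\begin{assumption}\label{ass:part}
A countably valued label function $\ell$, a set $A_*\subset\R^d$ and a Markov kernel $\Gamma$ are jointly random. They satisfy $\E\,\Gamma=P_s$ and
\[
\TV(\Gamma(x,\cdot),\Gamma(x',\cdot))\le\tfrac12\quad\text{whenever } x,x'\notin A_*\text{ and }\ell(x)=\ell(x').
\]
Let $\bar\eta=\E\,\mu(A_*)$, and let $h<\infty$ be the expected entropy of the law of $\ell$ under $\mu$.
\end{assumption}

Let $\Pi(x,\cdot)$ be $\mu$ conditioned on the cell of $x$, and put $\Pi(x,\cdot)=\mu$ on null cells. With infinite data, the scheme is $Q=\Pi P_\delta$. Both $\Pi$ and $Q$ preserve $\mu$.

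Let $\ell_*$ equal $\ell$ outside $A_*$ and a new symbol on $A_*$. For a probability measure $\nu$, let $\nu_*$ be the law of $\ell_*$ under $\nu$. The first lemma says that one block halves any discrepancy that the labels do not see. It is an inequality of Doeblin--Fortet type. The passage from total variation to another divergence follows the idea of \cite{CIR}.

\begin{lemma}\label{lem:block}
Under Assumption~\ref{ass:part}, for all probability measures $\nu,\nu'$,
\begin{align}
\TV(\nu P_s,\nu'P_s)&\le\tfrac12\TV(\nu,\nu')+\tfrac12\E\,\TV(\nu_*,\nu'_*)+\E\,\nu'(A_*),\label{eq:blockTV}\\
H^2(\nu P_s,\nu'P_s)&\le\tfrac12H^2(\nu,\nu')+\tfrac12\E\, H^2(\nu_*,\nu'_*)+\tfrac12\E\,(\nu+\nu')(A_*).\label{eq:blockH}
\end{align}
\end{lemma}

\begin{proof}
For finite measures, let $\ov(\alpha,\alpha')$ be the total mass of $\alpha\wedge\alpha'$. It is superadditive and concave in the pair, and $2\,\ov(\alpha,\alpha')=\|\alpha\|+\|\alpha'\|-\|\alpha-\alpha'\|$, where $\|\xi\|=|\xi|(\R^d)$.

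Fix $\lambda>0$ and a level set $A$ of $\ell_*$ other than $A_*$. Let $\xi$ be the restriction of $\nu-\lambda\nu'$ to $A$, and let $a_\pm$ be the masses of its positive and negative parts. The kernel $\Gamma$ maps any two probability measures on $A$ to measures at distance at most $\frac12$ in $\TV$. Hence
\[
\|\xi\Gamma\|\le|a_+-a_-|+\min(a_+,a_-)=\tfrac12\|\xi\|+\tfrac12|\xi(A)| .
\]
Equivalently,
\[
\ov\big(\nu|_A\Gamma,\lambda\nu'|_A\Gamma\big)\ge\tfrac12(\nu\wedge\lambda\nu')(A)+\tfrac12\min(\nu(A),\lambda\nu'(A)).
\]
Sum over these sets $A$ and take expectations. This gives
\[
\ov(\nu P_s,\lambda\nu'P_s)\ge\tfrac12\ov(\nu,\lambda\nu')+\tfrac12\E\,\ov(\nu_*,\lambda\nu'_*)-\E\min(\nu(A_*),\lambda\nu'(A_*)).
\]
Taking $\lambda=1$ proves \eqref{eq:blockTV}. For \eqref{eq:blockH}, integrate in $\lambda$ using $\frac14\int_0^\infty\min(p,\lambda q)\lambda^{-3/2}d\lambda=\sqrt{pq}\le\frac{p+q}2$.
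\end{proof}

Next we show that the first block of a trajectory has little effect on a long-range forecast. This is what allows us to freeze the noise in that block. For $t\ge s$, let
\[
e(t)=\E\,H^2\big(P_t(X_0,\cdot),P_{t-s}(X_s,\cdot)\big).
\]
We bound $e$ by entropy increments, as in the entropy method for random walks \cite{BDKY}. Lemma~\ref{lem:block} lets us use the entropy of the labels in place of that of the $d$-dimensional state.

\begin{lemma}\label{lem:entropy}
Under Assumption~\ref{ass:part}, for $\delta\ge s$ and $n\ge1$,
\[
\sum_{j=1}^n e(j\delta)\le(5+h)\frac s\delta+2n\bar\eta .
\]
\end{lemma}

\begin{proof}
For a fixed partition, put $F(t)=\Ent(\ell_*(X_t)\mid X_0)$. Then $F\ge0$ and $\E F(t)\le h+\log2$. Take $\nu=P_t(X_0,\cdot)$ and $\nu'=P_{t-s}(X_s,\cdot)$. These are the conditional laws of $X_t$ given $X_0$ and given $(X_0,X_s)$. By stationarity, the mean of $\KL(\nu'_*\|\nu_*)$ over $(X_0,X_s)$ is $F(t)-F(t-s)$. Both $\nu$ and $\nu'$ have mean $\mu$. So \eqref{eq:blockH} and \eqref{eq:div} give
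\[
e(t+s)\le\tfrac12e(t)+\tfrac14\E[F(t)-F(t-s)]+\bar\eta .
\]
Let $\Sigma_k=\sum_{i=1}^ke(is)$. Summing over $t=s,\dots,(k-1)s$ and using $e(s)\le1$, we get $\Sigma_k\le1+\frac12\Sigma_k+\frac14(h+1)+k\bar\eta$. Thus $\Sigma_k\le\frac12(5+h)+2k\bar\eta$.

The function $e$ is nonincreasing, because increasing $t$ applies the same kernel to both arguments. With $q=\lfloor\delta/s\rfloor\ge\delta/(2s)$, it follows that $e(j\delta)\le q^{-1}\sum_{i=(j-1)q+1}^{jq}e(is)$. The sum in the statement is therefore at most $\Sigma_{nq}/q$.
\end{proof}

\begin{theorem}[Approximation error]\label{thm:pop}
Under Assumption~\ref{ass:part}, for $\delta\ge s$ and $n\ge1$,
\[
\E\max_{1\le j\le n}\int\TV\big(Q^j(x,\cdot),P_{j\delta}(x,\cdot)\big)^2\mu(dx)\le64(5+h)\frac s\delta+144\,n\bar\eta .
\]
\end{theorem}

\begin{proof}
For Markov kernels $R,R'$, write $\Delta_\mu(R,R')=\int\Delta(R(x,\cdot),R'(x,\cdot))\mu(dx)$.

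\emph{Step 1: a Pythagorean inequality.} We claim that if $R'$ is constant on cells, then
\begin{equation}\label{eq:pyth}
\Delta_\mu(R,R')\le\Delta_\mu(\Pi R,R')+4\Delta_\mu(R,\Pi R).
\end{equation}
Relative entropy is used in a similar way in \cite{BK}. We need $\Delta$ because it is controlled by $H^2$.

Let $\psi(p,q)=(p-q)^2/(p+q)=p-3q+4q^2/(p+q)$, with $\psi(0,0)=0$. Put $\phi(\bar p,q)=1-4q^2/(\bar p+q)^2$ for $q>0$, and $\phi(\bar p,0)=1$. For $p,\bar p\ge0$ and $q>0$,
\[
\psi(p,q)-\psi(\bar p,q)-\phi(\bar p,q)(p-\bar p)=\frac{4q^2(p-\bar p)^2}{(p+q)(\bar p+q)^2}\le4\psi(p,\bar p),
\]
since $(p+q)(\bar p+q)\ge q(p+\bar p)$ and $\bar p+q\ge q$. For $q=0$ the left side vanishes.

Fix a cell of positive mass. Apply this inequality to the densities of $R(x,\cdot)$, $\Pi R(x,\cdot)$ and $R'(x,\cdot)$ with respect to their sum, and integrate. The bounded function $\phi$ is determined by the last two measures, so we can choose one version with values in $[-3,1]$ for all $x$ in the cell. Where $\bar p=q=0$, the inequality holds for any such value. Averaging over $x$ in the cell removes the term $\int\phi\,d(R-\Pi R)(x,\cdot)$. This proves \eqref{eq:pyth}.

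\emph{Step 2: the squared errors add.} Apply \eqref{eq:pyth} with $R=P_{j\delta}$ and $R'=Q^j$. We have $\Pi P_{j\delta}=QP_{(j-1)\delta}$. By convexity and $\mu Q=\mu$, we also have $\Delta_\mu(QP_{(j-1)\delta},Q^j)\le\Delta_\mu(P_{(j-1)\delta},Q^{j-1})$. Induction gives
\begin{equation}\label{eq:sum}
\max_{j\le n}\Delta_\mu(P_{j\delta},Q^j)\le4\sum_{j=1}^n\Delta_\mu(P_{j\delta},\Pi P_{j\delta}).
\end{equation}

\emph{Step 3: the projection error.} Fix $t\ge s$ and put $u(x)=\int\Gamma(x,dz)H^2(P_t(x,\cdot),P_{t-s}(z,\cdot))$. Since $\E\,\Gamma=P_s$, we have $\E\int u\,d\mu=e(t)$. Let $x,x'\notin A_*$ have the same label. For every $z$,
\[
H^2(P_t(x,\cdot),P_t(x',\cdot))\le2H^2(P_t(x,\cdot),P_{t-s}(z,\cdot))+2H^2(P_t(x',\cdot),P_{t-s}(z,\cdot)).
\]
Integrate in $z$ against $\Gamma(x,\cdot)\wedge\Gamma(x',\cdot)$, which has mass at least $\frac12$. This shows that the left side is at most $4u(x)+4u(x')$.

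Now draw $(x,x')$ from $\mu(dx)\Pi(x,dx')$. Both points have law $\mu$, and the chance that one of them lies in $A_*$ is at most $2\mu(A_*)$. By convexity and \eqref{eq:div},
\[
\E\,\Delta_\mu(P_t,\Pi P_t)\le32e(t)+8\bar\eta .
\]
Insert this in \eqref{eq:sum}, and use $2\TV^2\le\Delta$ and Lemma~\ref{lem:entropy}.
\end{proof}

\subsection{Error of the scheme with finite data}

We first check that the frozen-noise basis is a partition of the required kind.

\begin{lemma}\label{lem:net}
Under Assumption~\ref{ass:sync}, the labels \eqref{eq:label} satisfy Assumption~\ref{ass:part} with
\[
\Gamma(x,\cdot)=P_1(\Phi_\omega(x),\cdot),\qquad A_*=G_\omega^c\cup\{\ell=0\}.
\]
Moreover, $\E(K+1)\le4N$, $h\le\log(4N)$ and $\bar\eta\le3\eta$.
\end{lemma}

\begin{proof}
The Markov property gives $\E\,\Gamma=P_s$. States with the same nonzero label have $\Psi_\omega$-images within distance $2r$, so Assumption~\ref{ass:sync}(b) gives the overlap condition.

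Each of the $N$ covering sets contains at most one landmark. Hence $K\le N+\#\{i:Z_i\notin G_\omega\}$, and $\E K\le N+M'\eta\le3N$. Jensen's inequality gives $h\le\E\log(K+1)\le\log(4N)$.

Let $u_i$ be the $\mu$-mass of the states that would have label $0$ after the first $i$ samples. It is nonincreasing in $i$, and sample $i$ gives a landmark with probability $\E u_{i-1}$. So $\E u_{M'}\le\E K/M'\le2\eta$, and $\bar\eta\le3\eta$.
\end{proof}

Our main result follows. Put
\[
\varepsilon_n=\sqrt{s\log(2N)/\delta}+\sqrt{n\eta},\qquad\beta(t)=\int\TV(P_t(x,\cdot),\mu)\,\mu(dx).
\]

\begin{theorem}[Dimension-free accuracy]\label{thm:main}
Let Assumption~\ref{ass:sync} hold, and let $\delta\ge s$, $M\ge1$, $n\ge1$ and $J\ge0$. Expectations are over $\omega$ and the data.
\begin{enumerate}
\item[(a)] \emph{Stability and invariant measure.} For every realization, $\hQ$ is uniformly ergodic with invariant measure $\hmu$. Moreover,
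\[
\E\,\TV(\hmu P_{Js},\mu)\le2^{-J}+\sqrt{N/M}+6\eta .
\]
\item[(b)] \emph{Forecasts and temporal correlations.} For all measurable $g,g':\R^d\to[0,1]$,
\[
\E\int|\hQ^ng-P_{n\delta}g|\,d\mu+\E\Big|\int g'\,\hQ^ng\,d\hmu-\int g'\,P_{n\delta}g\,d\mu\Big|\le C\Big(\varepsilon_n+n\sqrt{\frac NM}\Big).
\]
\item[(c)] \emph{Transition law.}
\[
\E\int\TV\big(\hQ^nP_{Js}(x,\cdot),P_{n\delta+Js}(x,\cdot)\big)\,\mu(dx)\le2^{-J}+C\Big(\varepsilon_n+\frac{nN}{\sqrt M}\Big).
\]
\item[(d)] \emph{Large times.} For $n\ge n_0\ge1$, the bounds in {\rm(b)} and {\rm(c)} also hold with $n$ replaced by $n_0$ on the right and $C\beta(n_0\delta)$ added.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: stationarity.} The normalizing constant of the weights $w_m$ is
\[
W=M-\sum_b\frac{M_b^-M_b^+}{1+M_b}=\sum_bM_b^+\rho_b .
\]
So the coefficient of $g(Y_m)$ in $\sum_{m'}\hQ g(Y_{m'})$ is $M^+_{\ell(U_m)}/(1+M_{\ell(U_m)})+Ww_m=1$. Hence $\hmu\hQ=\hmu$. Since $\rho_b\ge1/(M+1)$ for every $b$, Doeblin's condition holds and $\hQ$ is uniformly ergodic.

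\emph{Step 2: the sampling error.} Condition on the partition, and write $\mu_b=\mu(\ell=b)$. Let $g$ be a fixed function from $\R^d$ to the probability vectors in $\R^k$. For such vectors, $|\cdot|$ denotes the $\ell^1$ norm. On cell $b$, the function $Qg$ takes the value $q_b=\E[g(Y_1)\mid\ell(U_1)=b]$. Put $S_b=\sum_{m:\ell(U_m)=b}(g(Y_m)-q_b)$. By \eqref{eq:scheme},
\[
|\hQ g-Qg|\le\frac{|S_b|}{1+M_b}+2\rho_b\quad\text{on cell }b .
\]
This cell has $\hmu$-mass $M_b^+/M$, and $M_b^+\rho_b\le1+|M_b^+-M_b^-|$. Therefore
\[
\|\hQ g-Qg\|_{L^1(\hmu)}\le\frac1M\sum_b\big(|S_b|+2|M_b^+-M_b^-|+2\big).
\]
Both $S_b$ and $M_b^+-M_b^-$ are sums of $M$ independent centered terms. Their second moments give $\E|S_b|\le\sqrt{kM\mu_b}$ and $\E|M_b^+-M_b^-|\le\sqrt{2M\mu_b}$. Since $\sum_b\sqrt{\mu_b}\le\sqrt{K+1}$, we obtain
\begin{equation}\label{eq:onestep}
\E\|\hQ g-Qg\|_{L^1(\hmu)}\le6\sqrt{k(K+1)/M}.
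\end{equation}
Here we assumed $K+1\le M$, since otherwise \eqref{eq:onestep} is trivial.

Write $\hQ^n-Q^n=\sum_{j=0}^{n-1}\hQ^j(\hQ-Q)Q^{n-1-j}$. By Step 1, $\hQ$ is a contraction on $L^1(\hmu)$. The functions $Q^{n-1-j}g$ do not depend on the pairs, so \eqref{eq:onestep} applies to each. Hence
\begin{equation}\label{eq:nstep}
\E\|\hQ^ng-Q^ng\|_{L^1(\hmu)}\le6n\sqrt{k(K+1)/M}.
\end{equation}
Let $\zeta=\sum_b|\hmu(\ell=b)-\mu_b|$, so that $\E\zeta\le\sqrt{(K+1)/M}$. If a function is constant on cells and bounded by $2$, its norms in $L^1(\mu)$ and $L^1(\hmu)$ differ by at most $2\zeta$. This applies to $\hQ^ng-Q^ng$. Now average over the partition, and use Theorem~\ref{thm:pop} and Lemma~\ref{lem:net}. We find
\begin{equation}\label{eq:err}
\mathrm{err}_n(g):=\E\|\hQ^ng-P_{n\delta}g\|_{L^1(\mu)}\le C\big(\varepsilon_n+n\sqrt{kN/M}\big).
\end{equation}

For scalar $g$, apply this to $(g,1-g)$ to bound the first term in (b). The difference of correlations equals
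\[
\int g'(\hQ^n-Q^n)g\,d\hmu+\int g'\,Q^ng\,d(\hmu-\mu)+\int g'(Q^n-P_{n\delta})g\,d\mu .
\]
In absolute mean, these terms are bounded by \eqref{eq:nstep}, by $M^{-1/2}$, and by Theorem~\ref{thm:pop}, respectively. This proves (b).

\emph{Step 3: from observables to total variation.} Take an independent copy $(\ell',A'_*,\Gamma')$ of the random partition, with $K'$ landmarks. It is used only in the proof. Let $g_i(y)$ be the law of $\ell'_*$ under $P_{is}(y,\cdot)$. This is a probability vector of length $k=K'+1$, because label $0$ is absorbed in $A_*'$. By Lemma~\ref{lem:net}, $\E\sqrt k\le2\sqrt N$.

Apply \eqref{eq:blockTV} to $\nu P_{is}$ and $\nu'P_{is}$ for $i=0,\dots,J-1$. Writing $\E'$ for the mean over the copy, we get
\begin{equation}\label{eq:post}
\TV(\nu P_{Js},\nu'P_{Js})\le2^{-J}+\sum_{i=0}^{J-1}2^{-(J-1-i)}\,\E'\Big[\tfrac14|\nu g_i-\nu'g_i|+\nu'P_{is}(A'_*)\Big].
\end{equation}
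For (a), take $\nu=\hmu$ and $\nu'=\mu$. Given the copy, $\E|\hmu g_i-\mu g_i|\le\sqrt{k/M}$, and the last term has mean at most $3\eta$. This gives the stated bound.

For (c), take $\nu=\hQ^n(x,\cdot)$ and $\nu'=P_{n\delta}(x,\cdot)$, and integrate against $\mu(dx)$. The last term again has mean at most $3\eta$. Each $g_i$ is independent of the scheme, so \eqref{eq:err} applies conditionally on the copy. This proves (c).

\emph{Step 4: large times.} Let $n\ge n_0$ and $c=\mu g$. By contraction in $L^1(\hmu)$ and in $L^1(\mu)$,
\[
\|\hQ^ng-c\|_{L^1(\hmu)}\le\|\hQ^{n_0}g-c\|_{L^1(\hmu)},\qquad
\|P_{n\delta}g-c\|_{L^1(\mu)}\le\|P_{n_0\delta}g-c\|_{L^1(\mu)}\le2\beta(n_0\delta).
\]
Changing between the two norms twice gives $\mathrm{err}_n(g)\le\mathrm{err}_{n_0}(g)+4\beta(n_0\delta)+4\E\zeta$. Use this in place of \eqref{eq:err} for the forecasts and in Step 3. For correlations, the same display compares the two integrals in (b) with $c\,\hmu g'$ and $c\,\mu g'$. These differ by at most $M^{-1/2}$ in absolute mean.
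\end{proof}

\begin{remark}[Choice of the time-step]\label{rmk:step}
Up to the exceptional mass, the approximation error is at most $\varepsilon$ at all times once
\[
\delta\ge C(1+\tau)\log(2N)/\varepsilon^2 .
\]
This threshold does not involve the mixing time. Now suppose that the total simulated time $T=M\delta$ is fixed. For $n=1$, the bound in {\rm(b)} is $C(\sqrt{s\log(2N)/\delta}+\sqrt{N\delta/T}+\sqrt\eta)$. For large $T$, it is smallest at the intermediate step $\delta_*=\sqrt{sT\log(2N)/N}$. This is the kind of trade-off conjectured in \cite{LLY}. It optimizes our bound for our scheme, and makes no claim about the schemes tested there.
\end{remark}

\begin{remark}
This section uses only the Markov property, the invariance of $\mu$ and Assumption~\ref{ass:sync}. It therefore also covers degenerate or multiplicative noise. It applies as well when the reference process is the Markov chain of a fine solver, with its own invariant measure.
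\end{remark}

\section{Examples}\label{sec:ex}

We verify Assumption~\ref{ass:sync} for a class of dissipative systems and give two high-dimensional instances. We then exhibit two families in the same class, one on which data alone fail and one on which the equation alone fails. In this section, for some $\sigma_0>0$ and $L_0\ge0$,
\begin{equation}\label{eq:onesided}
\sigma\sigma^\top\ge\sigma_0^2I,\qquad\ip{f(x)-f(y),x-y}\le L_0|x-y|^2,\qquad r:=\frac{\sigma_0}{3(L_0+1)} .
\end{equation}

\subsection{Systems with finitely many determining modes}

The next lemma is the standard coupling by change of measure \cite{ATW}.

\begin{lemma}\label{lem:overlap}
Under \eqref{eq:onesided}, $\TV(P_1(y,\cdot),P_1(y',\cdot))\le(L_0+1)|y-y'|/(2\sigma_0)$.
\end{lemma}

\begin{proof}
Drive two solutions by the same noise. Until they meet, add to the second a drift of size $(L_0+1)|y-y'|$ directed toward the first. Their distance then decreases at rate at least $|y-y'|$, so they meet by time $1$. By Girsanov's theorem, the added drift costs relative entropy at most $(L_0+1)^2|y-y'|^2/(2\sigma_0^2)$. Pinsker's inequality finishes the proof.
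\end{proof}

The following proposition adapts the squeezing argument for exponential attractors \cite{EFNT}.

\begin{proposition}\label{prop:modes}
Assume \eqref{eq:onesided}. Let $G_1,\dots,G_q$ be closed sets, let $\pi_1,\dots,\pi_q$ be orthogonal projections of rank at most $D$, and let $0<\gamma\le L$. Suppose that for $x,y\in G_i$,
\begin{equation}\label{eq:modes}
\ip{f(x)-f(y),x-y}\le-\gamma|x-y|^2+L|\pi_i(x-y)|^2,\qquad|\pi_i(f(x)-f(y))|\le L|x-y| .
\end{equation}
Fix $c_1,\dots,c_q\in\R^d$ and $R\ge r$, and put $\tau=\frac2\gamma\log\frac{4R}r$. Suppose that, with probability at least $1-\eta$, the stationary solution satisfies
\begin{equation}\label{eq:stay}
\text{for some }i:\quad|X_0-c_i|\le R\ \text{ and }\ X_t\in G_i\text{ for all }t\le\tau .
\end{equation}
Then Assumption~\ref{ass:sync} holds for $\Psi_\omega=\Phi_\omega$, with
\[
N=q\,(4R/r)^{p},\qquad p=16D(L/\gamma)^{3/2}\log\big(20\sqrt{L/\gamma}\big).
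\]
It also holds, with $\eta+\eta'$ in place of $\eta$, for any $\Psi_\omega$ such that $\E\,\mu(|\Psi_\omega-\Phi_\omega|>r/4)\le\eta'$.
\end{proposition}

\begin{proof}
Fix $\omega$, and let $G_\omega$ be the set of initial states whose solutions satisfy \eqref{eq:stay}. Put $a=\frac14\sqrt{\gamma/L}$. Divide $[0,\tau]$ into
\[
k=\lceil\tau L/a\rceil\le16(L/\gamma)^{3/2}\log(4R/r)
\]
intervals of equal length $t_0\le a/L$. Note that $\gamma t_0\le\frac14$.

Consider a family of solutions that stay in $G_i$ and have diameter at most $\rho$ at the start of an interval. Their projections lie in a ball of radius $\rho$ in dimension $D$. So the family splits into at most $(5/a)^D$ parts whose projections have diameter at most $a\rho$.

Let $z$ be the difference of two solutions in one part. The noise cancels in $z$. As long as $|z|\le\rho$, the second inequality in \eqref{eq:modes} gives $|\pi_iz|\le a\rho+Lt_0\rho\le2a\rho$. The first then gives
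\[
\frac d{dt}|z|^2\le-2\gamma|z|^2+\frac{\gamma\rho^2}2 .
\]
The right side is negative at $|z|=\rho$, so $|z|\le\rho$ throughout the interval. At its end,
\[
|z|^2\le\rho^2\big(\tfrac14+\tfrac34e^{-2\gamma t_0}\big)\le\rho^2e^{-\gamma t_0},
\]
because $1+3y^2\le4y$ for $y\in[\frac13,1]$.

Start from $q$ families of diameter at most $2R$ and repeat this $k$ times. Then $\Phi_\omega(G_\omega)$ is covered by at most $q(5/a)^{Dk}\le N$ sets of diameter at most $2Re^{-\gamma\tau/2}=r/2$. Remove from $G_\omega$ the states with $|\Psi_\omega-\Phi_\omega|>r/4$. Part (a) of the assumption follows. In part (b), we have $|\Phi_\omega(x)-\Phi_\omega(x')|\le3r$, so Lemma~\ref{lem:overlap} applies.
\end{proof}

The case $D=0$ describes $q$ contracting wells of arbitrary shape, and gives $N=q$.

\subsection{Coupled double wells and a stochastic heat equation}

\paragraph{Coupled double wells.} Consider $d\ge2$ interacting copies of the double-well equation,
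\[
dX^i=\Big(X^i-(X^i)^3-\theta\big(X^i-\tfrac1d\textstyle\sum_jX^j\big)+u_i(X)\Big)dt+\sigma_0\,dB^i .
\]
Here $\theta>2$, and $u:\R^d\to\R^d$ is $1$-Lipschitz with $|u_i|\le1$. For $u=0$ and small $\sigma_0$, the transitions between the two phases take a time exponential in $d$ \cite{DG}. For general $u$, the system is not reversible and $\mu$ is not explicit. Constants in this paragraph depend only on $\theta$ and $\sigma_0$.

Condition \eqref{eq:onesided} holds with $L_0=2$. Let $\pi$ project onto constant vectors, and put $F(x)=\sum_ix_i^4$ and $G=\{F\le Ad\}$. For $x,y\in G$ and $z=x-y$, monotonicity of the cube and the Cauchy--Schwarz inequality give
\[
\ip{f(x)-f(y),z}\le-(\theta-2)|z|^2+\theta|\pi z|^2,\qquad|\pi(f(x)-f(y))|\le(2+3\sqrt A)|z| .
\]
To check \eqref{eq:stay}, let $\mathcal L$ be the generator, $a=1/(8\sigma_0^2)$ and $W=e^{aF}$. The coupling term contributes a nonpositive amount to $\mathcal LF$. Hence
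\[
\mathcal LW\le aW\sum_i\big(4x_i^4-3x_i^6+4|x_i|^3+6\sigma_0^2x_i^2\big)\le aW(C_1d-F)\le-W+e^{C_2d}.
\]
It follows that $\mu(W)\le e^{C_2d}$. Take $A=(C_2+1)/a$. By optional stopping, the stationary solution is outside $G$ at some time in $[0,\tau]$ with probability at most $(1+\tau)e^{-d}$. Finally, $G$ lies in a ball of radius $A^{1/4}\sqrt d$. Proposition~\ref{prop:modes} therefore gives
\[
\tau\le C\log d,\qquad N\le d^{C},\qquad\text{for any }\eta\ge(1+\tau)e^{-d}.
\]
For a fixed accuracy $\varepsilon$ and number of steps, polynomially many pairs thus yield the transition law in total variation, for every $\delta\ge C\varepsilon^{-2}\log^2d$. This includes exponentially large $\delta$. Each output costs $O(\log d\,\log\frac1\varepsilon)$ units of solver time.

\paragraph{A semilinear stochastic heat equation.} Let $\sigma=I$ and $f(x)=-Ax+F(x)$, where $A=\mathrm{diag}(1,4,\dots,d^2)$. Assume that $F$ is $\kappa$-Lipschitz and $|F|\le\kappa$, with $\kappa$ independent of $d$. Let $\pi$ project onto the modes $j$ with $j^2\le2\kappa$. Then \eqref{eq:onesided} holds with $L_0=\kappa$, and \eqref{eq:modes} holds on all of $\R^d$ with $\gamma=\kappa$ and $L=3\kappa$. Variation of constants gives $\int|x|^2d\mu\le\sum_jj^{-2}+2\kappa^2$. So \eqref{eq:stay} holds with $R=\sqrt{(2+2\kappa^2)/\eta}$. Thus $\tau$, $N$ and the bounds in Theorem~\ref{thm:main}(a)--(c) are independent of the resolution $d$.

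\subsection{A family on which data alone fail}

From now on, $\sigma=\sqrt2I$ and $f=-\nabla V$, so that $\mu\propto e^{-V}$. A \emph{method} is a randomized algorithm that receives $M$ independent stationary pairs at lag $\delta$ and an independent initial state $X\sim\mu$. It knows the family of potentials but not the member, and its computing time is unlimited. Constants $c,C$ are universal.

\begin{theorem}[The equation is necessary]\label{thm:data}
Let $d$ be large, $T_d=\exp(d^{1/9}/3)$ and $g(x)=\one\{x_1>0\}$. There is a finite family of smooth potentials on $\R^d$ with the following properties.
\begin{enumerate}
\item[(a)] For every $\eta\in[1/T_d,1]$, each member satisfies Assumption~\ref{ass:sync} with $N=2$ and $\tau\le C\log(d/\eta)$.
\item[(b)] If $d\le\delta\le T_d$ and $M\le T_d$, then any forecast $F$ made without evaluating the drift has $\E|F-P_\delta g(X)|\ge1/50$ for some member.
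\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:main}(b), for fixed $\varepsilon$ and large $d$, our scheme reaches error $\varepsilon$ on this family with $M+M'=O(\varepsilon^{-2})$.

\begin{proof}
\emph{Construction.} Let $b=\lfloor d^{1/9}\rfloor$ and $p=\lfloor(d-1)/b\rfloor$. Group the coordinates after $x_1$ into blocks $y^1,\dots,y^p\in\R^b$, ignoring any that remain. Let $\chi:\R\to[0,1]$ be smooth and even, zero near $0$ and one outside $[-1/b,1/b]$, with $|\chi'|\le Cb$ and $|\chi''|\le Cb^2$. Put $w(y)=a\prod_{i=1}^b\chi(y_i)$, where $a=c_0b^{-3}$. For each odd function $\theta:\{\pm1\}^b\to\{\pm1\}$, define
\[
S(x)=x_1+\sum_{j=1}^p\theta(\operatorname{sgn}y^j)\,w(y^j),\qquad V(x)=\tfrac12|x|^2-\Lambda(S(x)).
\]
Here $\Lambda$ is a fixed smooth even function with $\Lambda(u)=|u|$ for $|u|\ge1$. For small $c_0$, we have $\|\nabla^2S\|\le\frac12$, $|\nabla S|^2\le Cd$ and $\|\nabla^2V\|\le Cd$.

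Let $\varphi$ be the standard Gaussian measure and $\mu_\pm=Z^{-1}e^{\pm S}\varphi$. Since $\theta$ is odd, and $w=a$ with Gaussian probability at least $(1-1/b)^b\ge\frac14$,
\[
Z=e^{1/2}\Big(\int\cosh w\,d\varphi\Big)^p\ge(1+a^2/8)^p\ge\exp(cd^{2/9}).
\]
The function $e^{\Lambda(u)}-2\cosh u$ is bounded, so $\TV(\mu,\frac12\mu_++\frac12\mu_-)\le C/Z$.

\emph{Two phases.} On $G_\pm=\{\pm S\ge1\}$, the drift equals $f_\pm=-x\pm\nabla S$. This field satisfies $\ip{f_\pm(x)-f_\pm(y),x-y}\le-\frac12|x-y|^2$ on all of $\R^d$, and its diffusion has invariant measure $\mu_\pm$. Let $\mathcal L_+$ be the generator for $f_+$, and let $v=e^{1-S}$. Then
\[
\mathcal L_+v=v\,(\ip{x,\nabla S}-\operatorname{tr}\nabla^2S),\qquad v\,d\mu_+=eZ^{-1}d\varphi .
\]
By It\^o's formula and optional stopping, the stationary $f_+$ diffusion meets $\{S\le1\}$ by time $t$ with probability at most
\[
\mu_+(v)+t\,\mu_+(|\mathcal L_+v|)\le C(1+t)d/Z .
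\]
The same holds for $f_-$ and $\{S\ge-1\}$. So, outside an event of probability $C(1+t)d/Z$, the stationary solution on $[0,t]$ can be generated as follows: choose a fair sign $\iota$, and run the stationary $f_\iota$ diffusion, which stays in $G_\iota$.

The second moments of $\mu_\pm$ are at most $Cd$. Proposition~\ref{prop:modes} with $q=2$, $D=0$, $\gamma=L=\frac12$ and $R=C\sqrt{d/\eta}$ now gives (a).

\emph{Reduction.} By contraction and Lemma~\ref{lem:overlap}, the $f_\pm$ diffusions have $\beta(\delta)\le C\sqrt d\,e^{-\delta/2}$. In the stated ranges of $M$ and $\delta$, the observations are therefore within $o(1)$ in total variation of the following ideal ones. Each pair consists of two independent samples from $\mu_{\iota_m}$, and $X\sim\mu_\iota$, with independent fair signs $\iota_m,\iota$. Under $\mu_\pm$, the first coordinate is $\mathcal N(\pm1,1)$. So in the ideal experiment, $P_\delta g(X)$ is within $o(1)$ in $L^1$ of $\mu_\iota(g)=\frac12+\iota p_0$, where $p_0>0.34$. These errors are uniform in $\theta$.

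\emph{The blocks reveal nothing about $\iota$.} Choose $\theta$ uniformly at random. Each block lies in one of $2^{b-1}$ pairs of opposite orthants. Because $\theta$ is odd, these pairs are uniform and independent. With probability at least $1-2Mp^22^{1-b}=1-o(1)$, no pair of orthants occupied by $X$ occurs in the data.

On this event, reverse the sign of $\iota$, and the sign of $\theta$ on the orthant pairs occupied by $X$. This preserves the prior, and the likelihood of everything except the first coordinate $x_1$ of $X$. The posterior odds of $\iota=1$ are therefore $e^{2x_1}$. The event $|x_1|\le1$ has probability above $0.47$, and on it both signs have posterior probability above $0.1$. Any forecast thus has mean error at least $0.47\cdot0.1\cdot2p_0-o(1)$, which exceeds $1/50$ for large $d$.
\end{proof}

\subsection{A family on which the equation alone fails}

The method may now evaluate $f$ at adaptively chosen points, and it must output a state $Y$. Hiding a well in a random direction is a known device for query lower bounds \cite{GLR}.

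\begin{theorem}[Data are necessary]\label{thm:equation}
Let $d$ be large, let $N$ be an integer with $4\le N\le e^{d/20}$, and let $\eta\in(0,1)$. There is a family of smooth potentials with $\|\nabla^2V\|\le C$ that has the following properties.
\begin{enumerate}
\item[(a)] Each member satisfies Assumption~\ref{ass:sync} with these $N,\eta$ and $\tau\le C\log(d/\eta)$.
\item[(b)] Let $\delta$ be sufficiently large and $2M+1\le N/4$. Any method making at most $e^{d/20}$ drift evaluations has
\[
\E\,\TV\big(\mathrm{Law}(Y\mid\text{data},X),\,\mu\big)\ge\tfrac12
\]
for some member. The same holds with $P_t(X,\cdot)$ in place of $\mu$, for any $t\ge\delta$.
\end{enumerate}
\end{theorem}

The case $N=4$, $M=0$ rules out methods that use only the equation. The general case shows that the linear dependence on $N$ of the data size in Theorem~\ref{thm:main}(a) is optimal among methods making at most $e^{d/20}$ evaluations.

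\begin{proof}
\emph{Construction.} Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,\frac14]$ and zero on $[\frac12,\infty)$. For unit vectors $v_1,\dots,v_N$ and a large number $\rho$, put
\[
V(x)=\tfrac12|x|^2-\sum_{i=1}^N\chi\big(|x/\rho-v_i|\big)\big(\rho\ip{x,v_i}+\tfrac12\rho^2\big).
\]
The $i$-th term is supported in the ball $\mathcal B_i$ with center $\rho v_i$ and radius $\rho/2$. The family consists of the \emph{separated} configurations, meaning those with $\ip{v_i,v_j}<\frac12$ for $i\ne j$. Their balls are disjoint, so $\|\nabla^2V\|\le C$ by scaling.

On the concentric ball $G_i$ of radius $\rho/4$, we have $V=\frac12|x-\rho v_i|^2-\rho^2$. On $\mathcal B_i\setminus G_i$, we have $V\ge-\frac{31}{32}\rho^2$. Outside the balls, $V=\frac12|x|^2$. Hence, uniformly over the family,
\[
\TV(\mu,\nu)\to0\quad\text{as }\rho\to\infty,\qquad\text{where }\nu=\frac1N\sum_i\mathcal N(\rho v_i,I).
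\]
Apply Proposition~\ref{prop:modes} with $q=N$, $D=0$, $\gamma=L=1$, $c_i=\rho v_i$ and $R=\sqrt{2d/\eta}$. The time $\tau$ does not depend on $\rho$, and the dynamics in $G_i$ is an Ornstein--Uhlenbeck process. So \eqref{eq:stay} holds with probability at least $1-\eta$ for large $\rho$. This proves (a).

\emph{Unseen wells are not found.} Draw the $v_i$ independently and uniformly. For a fixed unit vector $u$, we have $\mathbb P(\ip{u,v_i}\ge\frac12)\le e^{-d/8}$ \cite[Lemma 2.2]{Ball}. So the configuration is separated with probability at least $1-N^2e^{-d/8}=1-o(1)$. Also, any fixed point lies in $\mathcal B_i$ with probability at most $e^{-d/8}$.

First suppose that the method receives $2M+1$ independent samples from $\nu$. Call a well unseen if no sample was drawn from its component. At least $3N/4$ wells are unseen. Given the samples, their components and the seen directions, the unseen directions are independent and uniform.

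Run the method on the potential with the unseen terms deleted. Its queries and its output are then independent of the unseen directions. So all of them avoid the unseen balls, except with probability at most $(e^{d/20}+1)Ne^{-d/8}=o(1)$. When they avoid these balls, the run coincides with the run on $V$. Thus $Y$ lies in an unseen ball with probability $o(1)$. For large $\rho$, these balls have $\nu$-mass at least $0.74$. The expected distance from the conditional law of $Y$ to $\nu$ is therefore at least $0.7$, also after conditioning on separation.

Finally, fix $\rho$ so large that $N\,\TV(\mu,\nu)\le0.01$. Each member is an elliptic ergodic diffusion, so $\beta(\delta)\to0$. By dominated convergence, the mean of $N\beta(\delta)$ over the family is at most $0.01$ for large $\delta$. Replacing the ideal samples by the true observations, and $\nu$ by $\mu$ or $P_t(X,\cdot)$, then changes the expected error by at most $0.02$. This proves (b).
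\end{proof}

\section{Conclusions and outlook}\label{sec:end}

We have constructed an informed basis for which inference of a large time-step scheme provably avoids the COD. The basis comes from running a solver with one frozen noise path. The data requirement is governed by the number $N$ of groups into which the system synchronizes. The time-step needs only to exceed a multiple of $(1+\tau)\log(2N)$, and it may be arbitrarily larger. The lower bounds show that this gain comes from combining the equation with data, since each can fail alone.

Several questions remain. (1) For the full transition law, we prove that $O(N^2)$ pairs suffice and that of order $N$ are necessary. The exact order is open, as is the best dependence of the sampling error on the number of steps. (2) We use independent stationary pairs. It would be useful to treat a single long trajectory, or short trajectories placed adaptively near rare transitions. (3) Strongly chaotic systems can have a very large $N$ even when they mix quickly. Theorem~\ref{thm:pop} allows any random kernel with mean $P_s$, so couplings other than common noise may give smaller bases for such systems.

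\end{document}
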